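# On Learning to Balance from Failures: Policy Gradient with Early Termination on Controllable Linear Systems with Small Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In pole balancing, an agent earns one unit of reward per step until the state leaves a safe set. Convergence analyses for unstable systems usually remove the termination and substitute a quadratic cost. We analyze the original objective for a controllable $n$-dimensional linear plant with Gaussian noise of size $\sigma$. The policy is linear Gaussian, episodes start at the equilibrium, and the safe set is any bounded symmetric convex body.

We prove that mini-batch REINFORCE, with or without a logarithmic mapping, learns a stabilizing gain once the initial policy survives $Cn^2\kappa$ steps on average. Here $\kappa$ is an explicit condition number of the task. The result requires $\sigma$ exponentially small in $n$ and an episode cap $T$ at least of order $\sigma^{-2}$ and at most stretched-exponential in $1/\sigma$. It uses polynomially many episodes in $T$ and $1/\sigma$. Every initial gain qualifies when $\sigma$ is small enough. The linear dependence on $\kappa$ is necessary: on a two-dimensional plant, a policy surviving $c\kappa$ steps can be trapped among unstable gains. Finally, as $\sigma\to0$ with $T\to\infty$ and $T=O(\sigma^{-2})$, every bounded sequence of stationary points attains the best failure exponent of any linear gain.

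## 1 INTRODUCTION

Pole balancing has been a standard test of reinforcement learning (RL) since Barto et al. (1983). The plant is unstable and has fewer inputs than states. The learner sees the state, but its only reward signal is the time of failure. Policy gradient solves this task routinely, yet we know of no published stabilization guarantee for this objective on general underactuated linear plants.

Our starting point is *On the Fast Convergence of Unstable Reinforcement Learning Problems* (Anonymous, 2023). That work observes that instability makes a finite-horizon cost exponentially ill-conditioned, and proposes to optimize its logarithm. Its analysis assumes that the cost is a finite sum of geometric modes with locally strongly convex rates. It leaves bounded costs outside its scope, and its cart-pole experiment replaces termination and the 0/1 reward by a fixed horizon and a quadratic cost.

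We ask what happens when termination is kept. Termination removes the exponential growth, and the expected return becomes polynomially smooth at every gain. The difficulty moves to the landscape. The return is a sum of Gaussian measures of convex bodies, and no Riccati equation describes its stationary points.

For controllable linear plants with Gaussian noise, our contributions are as follows.

- **A common ascent direction.** One explicit affine vector field increases the survival probability at all times simultaneously, up to an explicit error. For bounded gains the error is exponentially small in $1/\sigma^2$ (Theorem 3.4).
- **Optimality of stationary points.** In the small-noise limit with $T\to\infty$ and $T=O(\sigma^{-2})$, all bounded stationary points become stabilizing and have the optimal failure exponent (Theorem 3.5).
- **Convergence.** Under explicit conditions on $\sigma$ and $T$, REINFORCE stabilizes the plant from any gain with mean lifetime $Cn^2\kappa$. It needs no projection, regularizer or discount schedule (Theorem 3.8). A local version holds for nonlinear plants (Corollary 3.10).
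- **A lower bound of the same order in $\kappa$.** A mean lifetime of $c\kappa$ does not suffice. Learning from the zero gain can require noise exponentially small in $\kappa$, although polynomially small noise makes the task solvable (Theorem 3.11).

## 2 BACKGROUND AND RELATED WORK

**Learning to stabilize.** Fazel et al. (2018) prove global convergence of policy gradient for the linear quadratic regulator from a stabilizing gain. Perdomo et al. (2021) remove that requirement by solving a sequence of discounted problems. They also treat nonlinear plants locally, given a simulator of damped dynamics. Zhao et al. (2022) and Toso et al. (2025) give sample complexity bounds for discounting, and Neshaei Moghaddam et al. (2025) use a receding horizon.

These methods observe quadratic costs and change the objective during training. Their dependence on dimension is better than ours. Our result concerns a different setting: the objective is fixed, no cost values are observed, and every rollout ends at its first unsafe state.

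**Survival objectives.** Meerkov & Runolfsson (1988) design linear feedback for long residence times using a known model and large deviations. The exponent in Theorem 3.5 is of this type. Chen et al. (2023) derive policy gradients for the probability of remaining safe. Han et al. (2026) relate REINFORCE to Lyapunov certificates. The exact optimality result of Bhandari & Russo (2019) uses closure of the policy class under policy improvement, which is not available for linear policies with this reward.

**Tools.** The rescaling of closed-loop poles that we use is classical in high-gain design and comes from the normal form of Brunovský (1970). The convex change of variables in Theorem 3.5 goes back to Bernussou et al. (1989); Sun & Fazel (2021) use such changes to study policy gradient. The main new step is Lemma B.1. It combines the Gaussian correlation inequality with log-concavity to compare damping the dynamics with enlarging the safe set.

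## 3 POLICY GRADIENT WITH EARLY TERMINATION

### 3.1 PROBLEM FORMULATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\rho$ for the spectral radius. Consider

$$x_{t+1}=Ax_t+Bu_t+\sigma\zeta_t,\qquad u_t=-Kx_t+\sigma e_t,\qquad x_0=0, \tag{1}$$

where $\zeta_t\sim\mathcal N(0,I_n)$ and $e_t\sim\mathcal N(0,I_m)$ are all independent, and $0<\sigma\le 1/2$. Put

$$r=1/\sigma,\qquad F=A-BK,\qquad W=I+BB^\top,\qquad \Sigma_t=\sum_{i<t}F^iW(F^i)^\top .$$

Then $x_t\sim\mathcal N(0,\sigma^2\Sigma_t)$. The gain $K$ is *stabilizing* if $\rho(F)<1$.

**Assumption 3.1.** The pair $(A,B)$ is controllable. The safe set $\Omega=-\Omega$ is closed and convex, and $\{|x|\le1\}\subseteq\Omega\subseteq\{|x|\le D\}$.

This assumption holds throughout. Let $\tau=\min\{t\ge1:x_t\notin\Omega\}$ and $p_t(K)=\mathbb P(\tau>t)$. An episode returns $R=\min(\tau,T)$, and we maximize

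$$V_T(K)=\mathbb E R=\sum_{t=0}^{T-1}p_t(K).$$

The REINFORCE estimator (Williams, 1992) from one episode is $g=-(R/\sigma)\sum_{t<R}e_tx_t^\top$. Let $\hat g_l$ and $\hat V_l$ be the averages of $g$ and $R$ over $b$ fresh episodes with gain $K_l$. The update is

$$K_{l+1}=K_l+\eta_l\hat g_l,\qquad \eta_l=\eta\ \text{ (vanilla)}\quad\text{or}\quad\eta_l=\eta/\hat V_l\ \text{ (logarithmic mapping)}. \tag{2}$$

By Brunovský's theorem, there are a deadbeat gain $K_d$ and a basis $(b_{i,j})_{1\le j\le n_i}$ of $\mathbb R^n$ with two properties. The vectors $b_{i,1}$ span the range of $B$. The matrix $F_d=A-BK_d$ maps $b_{i,j}$ to $b_{i,j+1}$, where $b_{i,n_i+1}=0$. Fix such a choice.

**Definition 3.2.** Define $X$ by $Xb_{i,j}=j\,b_{i,j}$, and set

$$\xi(K)=(K_d-K)X,\qquad \kappa=\big(D+\|W\|^{1/2}\big)\|X\|\ \ge 2 .$$

These objects appear only in the analysis. The algorithm does not use them.

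**Lemma 3.3.** *For every $K$, we have $\mathbb Eg=\nabla V_T$, $\mathbb E\|g\|_F^2\le mD^2T^3r^2$ and $\|\nabla V_T\|_F\le DT^{3/2}r$. The Hessian of $V_T$ has norm at most $D^2T^2r^2$.*

### 3.2 THE LANDSCAPE

Let

$$\beta_k(K)=-\log\mathbb P\big(x_1,\dots,x_k\in\tfrac12\Omega\big).$$

This is small when the noise is unlikely to carry the state halfway to the boundary within $k$ steps.

**Theorem 3.4.** *For every gain $K$, every $t\ge0$ and every integer $k\ge4\kappa$,*

$$\langle\nabla p_t(K),\xi(K)\rangle\ \ge\ \frac k8\,p_t(1-p_t)-(t+k)\,\beta_k\,p_t. \tag{3}$$

Moving along $\xi$ shrinks the closed-loop matrix and also changes its basis. If failures take $k$ steps to develop, the shrinking acts $k$ times on the noise that causes them. The change of basis costs at most a factor $\kappa$. For a fully actuated plant $X=I$ and the basis does not change, so this cost comes from underactuation.

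For stabilizing $K$, define

$$\nu(K)=\max_{\theta\in\Omega^\circ}\theta^\top\Sigma_\infty\theta,\qquad\nu_*=\inf_{K\text{ stabilizing}}\nu(K),$$

where $\Omega^\circ=\{\theta:\theta^\top x\le1\text{ for all }x\in\Omega\}$.

**Theorem 3.5.** *Fix $A,B,\Omega$. Let $\sigma_j\to0$ and $T_j\to\infty$ with $T_j\sigma_j^2$ bounded. Let $K_j$ be a bounded sequence of stationary points of $V_{T_j}$ at noise level $\sigma_j$. Then every limit point $\bar K$ is stabilizing, $\nu(\bar K)=\nu_*$, and*

$$\sigma_j^2\log\mathbb P_{K_j}(\tau<T_j)\to-\frac1{2\nu_*}. \tag{4}$$

*For every other sequence of gains, the lower limit of the left side is at least $-1/(2\nu_*)$.*

### 3.3 CONVERGENCE

Let

$$\Gamma=\max\{2,n,m,D,\kappa,\|A\|,\|B\|,\|K_d\|_F,\|K_0\|_F\},\qquad q=r^{1/(20n)} .$$

Below, $C_0$ is a sufficiently large absolute constant. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

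**Assumption 3.6.** We have $q\ge\Gamma^{C_0}$, $\ 0<\delta\le1/4$, $\ T\ge5D^2r^2$ and $\log(T/\delta)\le\sqrt q$.

Define $H=n\log(2Dr)\ge1$ and, for $0<v\le T$,

$$\psi(v)=\max\Big\{\frac{\operatorname{dist}(v,\mathbb Z)}2,\ \frac{e^{-4H/v}\min(v,T-v)}{88H}\Big\},\qquad \gamma(v)=\frac{\min(v,q)\,\psi(v)}{512}.$$

**Theorem 3.7.** *Under Assumption 3.6, if $\|A-BK\|\le q$ and $80\kappa\le V_T(K)\le T-\delta$, then*

$$\kappa\,\|K-K_d\|_F\,\|\nabla V_T(K)\|_F\ \ge\ \gamma(V_T(K))>0. \tag{5}$$

This gradient bound also controls how far the iterates can travel, so no projection is needed.

**Theorem 3.8.** *Suppose Assumption 3.6 holds and $V_T(K_0)\ge C_0n^2\kappa$. For $\alpha\in(0,1)$, run either version of (2) for $N$ steps with*

$$\eta=\frac{\delta}{T^3r^5},\qquad N=\Big\lceil\frac{3T^5r^{11}}{\delta^3}\Big\rceil,\qquad b=\Big\lceil\frac{4NT^5r^9}{\alpha\delta^4}\Big\rceil. \tag{6}$$

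*With probability at least $1-\alpha$, the last gain $K_N$ is stabilizing and $V_T(K_N)\ge T-2\delta$. In particular, it fails before time $T$ with probability at most $2\delta$.*

**Corollary 3.9.** *For any $K_0$, the conditions $q\ge\Gamma^{C_0}$ and $V_T(K_0)\ge C_0n^2\kappa$ hold whenever $\sigma\le\Gamma^{-Cn^2\kappa}$ and $T\ge5D^2r^2$.*

**Corollary 3.10.** *Assume the hypotheses of Theorem 3.8. Let $f$ be measurable with*
$$|f(x,u)-Ax-Bu|\le L_f(|x|^2+|u|^2)\qquad(x\in\Omega,\ u\in\mathbb R^m).$$
*Run (2) on the plant $f$ with safe set $\varepsilon\Omega$ and noise level $\varepsilon\sigma$, keeping the values (6). Suppose $\varepsilon\le1$ and $\varepsilon L_f\le(\sigma\delta\alpha/T)^{C}$. Then, with probability at least $1-2\alpha$, the origin is locally exponentially stable for $x\mapsto f(x,-K_Nx)$.*

### 3.4 THE LIFETIME THRESHOLD IS NECESSARY

**Theorem 3.11.** *For $0<\varepsilon\le1$, let $\Omega$ be the unit disc and*

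$$A=\begin{pmatrix}2&\varepsilon\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$

*Then $\kappa=\Theta(1/\varepsilon)$. There is an absolute $c>0$ such that the following hold whenever $2^{-c/\varepsilon}\le\sigma\le2^{-8}$ and $T\ge\log_2r$.*

1. *The zero gain has $V_T(0)\ge\log_2r-2$.*
2. *The connected component of $\{V_T\ge V_T(0)-1\}$ containing $0$ contains a local maximizer and no stabilizing gain.*
3. *The gain $K_d$ fails before time $T$ with probability at most $4Te^{-c\varepsilon^2/\sigma^2}$.*

*In particular, take $\varepsilon$ small, $\sigma=2^{-c/\varepsilon}$, $T=\lceil5r^2\rceil$, $\delta=1/4$ and $K_0=0$. Then Assumption 3.6 holds and $V_T(K_0)\ge c'\kappa$ for an absolute $c'>0$. Yet with probability at least $1-\alpha$, none of the iterates $K_0,\dots,K_N$ of (2) with the values (6) is stabilizing.*

## 4 CONCLUSION

For controllable linear plants with small noise, the survival reward is enough for REINFORCE to learn stabilization. In fixed dimension, the initial lifetime required is of order $\kappa$, and a two-dimensional example shows that this order cannot be improved.

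The result has several limits. The noise must be exponentially small in $n$, and the exponents in (6) are large. A factor $n^2$ separates the two lifetime thresholds. The nonlinear result is local. We do not treat discrete actions, unbounded safe sets or neural policies.

## ORGANIZATION OF APPENDIX

- Appendix A states the Gaussian inequalities we use and proves basic estimates.
- Appendix B proves the landscape results.
- Appendix C proves the convergence results.
- Appendix D analyzes the two-dimensional example.

## A GAUSSIAN INEQUALITIES AND BASIC ESTIMATES

Let $\mathsf G$ be a centered Gaussian measure, and let $L,L'$ be closed symmetric convex sets. We use four published results.

- **(G1)** (Anderson, 1955) We have $\mathsf G(L+y)\le\mathsf G(L)$ for every $y$. Consequently $\mathsf G(L)$ is nonincreasing in the covariance of $\mathsf G$.
- **(G2)** (Prékopa, 1973) Integrating a log-concave function over some of its variables gives a log-concave function.
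- **(G3)** (Royen, 2014) We have $\mathsf G(L\cap L')\ge\mathsf G(L)\,\mathsf G(L')$.
- **(G4)** (Lovász & Simonovits, 1993; Guédon, 1999) For $\mu\ge1$, we have $1-\mathsf G(\mu L)\le(1-\mathsf G(L))^{(\mu+1)/2}$.

In the proofs we let (1) continue after $\tau$, so that the trajectory is Gaussian. We abbreviate $V=V_T$ and $w_t=\zeta_t+Be_t$.

**Lemma A.1.** *For $s\ge0$ and $t\ge1$,*

$$p_{s+t}\le p_sp_t,\qquad p_t\le Dr\,\|\Sigma_t\|^{-1/2},\qquad \|\Sigma_t\|\ge\max\Big\{\max_{i<t}\|F^i\|^2,\ \sum_{i<t}\rho(F)^{2i}\Big\}.$$

*Proof.* Given the past up to time $s$, the future is a translate of a trajectory started at $0$. So (G1) gives the first bound.

Survival requires the component of $x_t$ along a top eigenvector of $\Sigma_t$ to lie in $[-D,D]$. Bounding the density of this component gives the second bound.

For the third, use $W\succeq I$, and test $\Sigma_t$ on a complex unit left eigenvector of $F$ whose eigenvalue has modulus $\rho(F)$. □

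**Lemma 3.3** (Restated)**.** *The estimator $g$ is unbiased, with $\mathbb E\|g\|_F^2\le mD^2T^3r^2$. Also $\|\nabla V\|_F\le DT^{3/2}r$ and $\|\nabla^2V\|\le D^2T^2r^2$.*

*Proof.* The log-likelihood of a stopped episode depends on $K$ through $-\frac{r^2}2\sum_{t<R}|u_t+Kx_t|^2$. Its gradient is $S=-r\sum_{t<R}e_tx_t^\top$. Hence $\nabla V=\mathbb E[RS]$ and

$$\nabla^2V[\Delta,\Delta]=\mathbb E\big[R\langle S,\Delta\rangle^2\big]-r^2\,\mathbb E\Big[R\sum_{t<R}|\Delta x_t|^2\Big].$$

The sum $S$ has martingale increments, and $|x_t|\le D$ for $t<R$. Therefore $\mathbb E\|S\|_F^2\le mTD^2r^2$ and

$$\mathbb E\langle S,\Delta\rangle^2=r^2\,\mathbb E\sum_{t<R}|\Delta x_t|^2\le TD^2r^2\|\Delta\|_F^2 .$$

All three bounds follow from $0\le R\le T$ and Cauchy–Schwarz. □

## B PROOFS FOR THE LANDSCAPE

Fix $K$ and $t\ge1$. For the recursion $x_{j+1}=\lambda_jFx_j+\sigma w_j$ with $x_0=0$, define

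$$Z(\lambda_0,\dots,\lambda_{t-1};\mu_1,\dots,\mu_t)=\mathbb P(x_i\in\mu_i\Omega\text{ for }1\le i\le t).$$

Substituting $x_i=\mu_iy_i$ expresses $Z$ as the integral of a smooth positive function over the compact set $\Omega^t$. Thus $Z$ is smooth in $F$, $\lambda$ and $\mu>0$. At the point where all $\lambda_j$ and $\mu_i$ equal $1$, put

$$f_j=-\partial_{\lambda_j}Z,\qquad a_i=\partial_{\mu_i}Z\ge0,\qquad P=\sum_{i=1}^ta_i .$$

So $f_j$ is the benefit of damping step $j$, and $P$ is the benefit of enlarging the safe set. Note that $f_0=0$.

**Lemma B.1.** *For every integer $k\ge1$,*
$$\sum_{j<t}f_j\ge\frac k2P-(t+k)\beta_kp_t .$$

*Proof.* Fix $j<t$ and put $k'=\min(k,t-j)$. Let $(z_i)$ be an independent closed-loop trajectory started at $0$. For $y\in\mathbb R^n$, define

$$\Phi_y(\lambda,\mu)=\mathbb P\big(\lambda F^iy+z_i\in\mu\Omega\text{ for }1\le i\le k',\ \ \lambda F^iy+z_i\in\Omega\text{ for }k'<i\le t-j\big).$$

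The constraints define a convex set in $(\lambda,\mu,z)$. By (G2), the smooth positive function $\Phi_y$ is log-concave on $\mathbb R\times(0,\infty)$.

Let $\pi=\mathbb P(z_i\in\Omega\text{ for }k'<i\le t-j)$. Dropping the first $k'$ constraints and applying (G1) gives $\Phi_y(1,1)\le\pi$. By (G3), $\Phi_y(0,\frac12)\ge e^{-\beta_k}\pi$. A concave function lies below its tangent plane, so

$$-\beta_k\le\log\Phi_y(0,\tfrac12)-\log\Phi_y(1,1)\le\frac{-\partial_\lambda\Phi_y-\frac12\partial_\mu\Phi_y}{\Phi_y}\Big|_{(1,1)} .$$

Multiply by $\Phi_y(1,1)$, set $y=x_j$, and take the expectation on the event $\{\tau>j\}$. By the Markov property,

$$f_j\ge\frac12\sum_{i=j+1}^{j+k'}a_i-\beta_kp_t. \tag{7}$$

Add (7) for $j=1,\dots,t-1$, together with $k$ copies of (7) for $j=0$. An index $i>k$ occurs for $j=i-k,\dots,i-1$. An index $i\le k$ occurs in each of the $k$ copies. Since $a_i\ge0$ and $f_0=0$, the claim follows. □

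**Lemma B.2.** *Regard $p_t$ as a function of $F$, with $W$ fixed. Its derivative in the direction $XF-FX$ is at least $-\kappa P$.*

*Proof.* For $s\ge0$, consider the closed-loop matrix $e^{sX}Fe^{-sX}$. In the coordinates $e^{-sX}x$, the matrix is $F$, the safe set is $e^{-sX}\Omega$, and the noise covariance is $\sigma^2e^{-sX}We^{-sX^\top}$.

In the norm whose unit ball is $\Omega$, the operator $X$ has norm at most $D\|X\|$. Also $\|W^{-1/2}XW^{1/2}\|\le\|W\|^{1/2}\|X\|$. Hence

$$e^{-sX}\Omega\supseteq e^{-sD\|X\|}\Omega,\qquad e^{-sX}We^{-sX^\top}\preceq e^{2s\|W\|^{1/2}\|X\|}W .$$

By (G1) and rescaling,

$$p_t(e^{sX}Fe^{-sX})\ge Z(1,\dots,1;e^{-\kappa s},\dots,e^{-\kappa s}),$$

with equality at $s=0$. Differentiating at $s=0$ proves the claim. □

**Theorem 3.4** (Restated)**.** *Inequality (3) holds for all $K$, all $t\ge0$ and all integers $k\ge4\kappa$.*

*Proof.* The case $t=0$ is trivial. The definition of $X$ gives $XB=B$ and $XF_d-F_dX=F_d$. Since $F=F_d+B(K_d-K)$, it follows that

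$$-B\xi(K)=-F+(XF-FX).$$

The left side is the change of $F$ when $K$ moves along $\xi$. The derivative of $p_t$ in the direction $-F$ is $\sum_jf_j$. Lemmas B.1 and B.2 therefore give

$$\langle\nabla p_t,\xi\rangle\ge(k/2-\kappa)P-(t+k)\beta_kp_t .$$

Differentiating (G4) at $\mu=1$ gives

$$P\ge\tfrac12(1-p_t)\log\frac1{1-p_t}\ge\tfrac12p_t(1-p_t).$$

Since $k/2-\kappa\ge k/4$, this proves (3). □

Inequality (3) is weak if the failure time is nearly deterministic. The next lemma limits how concentrated that time can be.

**Lemma B.3.** *Let $G=\sum_{t<T}p_t(1-p_t)$. If $V\ge8$, then $G\ge\psi(V)$.*

*Proof.* Put $h_t=\frac12\log(\det\Sigma_t/\det W)$, so that $h_1=0$. Given $x_1$, the state $x_{t+1}$ has covariance $\sigma^2\Sigma_t$. Thus $h_{t+1}-h_t$ is the mutual information $I(x_1;x_{t+1})$. By data processing it is nonincreasing in $t$, so $h_t$ is concave.

Let $1\le l\le t-1$. Since $\Sigma_t\succeq\Sigma_{t-l}$, the density of $x_t$ is everywhere at least $e^{-(h_t-h_{t-l})}$ times the density of $x_{t-l}$. By (G3), the Markov property and concavity,

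$$\begin{aligned}
p_{t+l}&\ge p_t\,\mathbb P(x_{t+1},\dots,x_{t+l}\in\Omega)\\
&\ge p_t\,e^{-(h_t-h_{t-l})}\,\mathbb P(x_{t-l+1},\dots,x_t\in\Omega)\ \ge\ p_t^2\,e^{-lh_t/(t-1)}.
\end{aligned} \tag{8}$$

Let $s$ be the number of $t\in\{0,\dots,T-1\}$ with $p_t\ge\frac12$. Then

$$2G\ge\sum_{t<s}(1-p_t)+\sum_{s\le t<T}p_t\ge|V-s|. \tag{9}$$

This gives the first term in $\psi$. Put $y=\min(V,T-V)$. If $|V-s|\ge y/2$, then (9) also gives the second term.

Otherwise $s>V/2\ge4$ and $T-s>(T-V)/2$. In particular $s-2\ge V/4$. Since $p_{s-1}\ge\frac12$, Lemma A.1 gives $\|\Sigma_{s-1}\|\le(2Dr)^2$, so $h_{s-1}\le H$. Let

$$l_0=\min\{T-s,\ \lceil(s-2)/H\rceil\}.$$

Then $y/(4H)\le l_0\le s-2$. For $1\le l\le l_0$, inequality (8) with $t=s-1$ gives $p_{s-1+l}\ge\frac14e^{-1-4H/V}$. Inserting these $l_0$ terms in (9) yields $G\ge ye^{-4H/V}/(32eH)$, and $32e<88$. □

**Theorem 3.5** (Restated)**.** *Let $\sigma_j\to0$ and $T_j\to\infty$ with $T_j\sigma_j^2$ bounded. Bounded sequences of stationary points have stabilizing limit points that minimize $\nu$, and they satisfy (4). No sequence of gains has a better exponent.*

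*Proof.* In this proof, constants may depend on the task and on the sequence. We omit the index $j$ from $\sigma$ and $T$.

For $\Sigma\succ0$, write $\nu[\Sigma]=\max_{\theta\in\Omega^\circ}\theta^\top\Sigma\theta$. Comparing $\Omega$ with a supporting half-space and an inscribed ellipsoid shows that, for $x\sim\mathcal N(0,\sigma^2\Sigma)$,

$$\mathbb P\big(\mathcal N(0,1)>r/\sqrt{\nu[\Sigma]}\big)\le\mathbb P(x\notin\Omega)\le\mathbb P\big(\chi_n^2>r^2/\nu[\Sigma]\big). \tag{10}$$

Since $\Sigma_t$ increases with $t$, (G1) and a union bound give

$$\mathbb P(x_{T-1}\notin\Omega)\le\mathbb P(\tau<T)\le T-V\le T^2\,\mathbb P(x_{T-1}\notin\Omega). \tag{11}$$

*Step 1: a small failure probability forces stability.* Suppose some sequence of gains satisfies $\limsup\sigma^2\log\mathbb P(\tau<T)\le-1/(2\nu_0)$, with $0<\nu_0<\infty$. By (10) and (11), $\limsup\nu[\Sigma_{T-1}]\le\nu_0$.

In particular $\Sigma_2$ is bounded, and hence so is $F$. Every limit of $F$ has the form $A-B\bar K$ and satisfies $\nu[\Sigma_t(\bar K)]\le\nu_0$ for all $t$. By Lemma A.1, $\bar K$ is stabilizing, and $\nu_*\le\nu(\bar K)\le\nu_0$. Applied to subsequences, this proves the last assertion of the theorem.

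*Step 2: stationary points have small failure probability.* Take $k=\lceil4\kappa\rceil$. The gains $K_j$ are bounded, so $\beta_k\le e^{-cr^2}$ and $V\ge8$ for large $j$. Summing (3) over $t<T$ at a stationary point gives $G\le8T(T+k)\beta_k/k$. Lemma B.3 then gives $T-V\le e^{-c'r^2}$.

By Step 1, every limit point $\bar K$ is stabilizing. Pass to a subsequence with $K_j\to\bar K$. On a small compact neighborhood $U$ of $\bar K$, we have $\Sigma_t\to\Sigma_\infty$ uniformly. By (10) and (11),

$$\sigma^2\log(T-V(K))\to-\frac1{2\nu(K)}\quad\text{uniformly on }U. \tag{12}$$

*Step 3: stationarity passes to the limit.* Let $\mathbb P_K$ be the law of the first $T$ transitions of (1). Let $\mathbb Q$ have density $(T-R)/(T-V(K_j))$ with respect to $\mathbb P_{K_j}$. For $K\in U$ and $\Delta=K-K_j$, Jensen's inequality gives

$$\log\frac{T-V(K)}{T-V(K_j)}=\log\mathbb E_{\mathbb Q}\frac{d\mathbb P_K}{d\mathbb P_{K_j}}\ge-r\,\mathbb E_{\mathbb Q}\sum_{t<T}e_t^\top\Delta x_t-\frac{r^2}2\,\mathbb E_{\mathbb Q}\sum_{t<T}|\Delta x_t|^2. \tag{13}$$

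The first term on the right equals $\langle\nabla\log(T-V)(K_j),\Delta\rangle$, which is zero.

Let $z$ collect the $(n+m)T$ standard Gaussian noise variables. The sum $\sum_i\|F^i\|$ is bounded on $U$, so $\sum_{t<T}|x_t|^2\le C\sigma^2|z|^2$. A second use of Jensen's inequality gives

$$\tfrac14\mathbb E_{\mathbb Q}|z|^2\le\log\mathbb E_{\mathbb Q}e^{|z|^2/4}\le\log\frac{T\,2^{(n+m)T/2}}{T-V(K_j)}\le Cr^2,$$

where we used (12) and $T=O(r^2)$. Hence $\mathbb E_{\mathbb Q}\sum_{t<T}|x_t|^2\le C$. Multiplying (13) by $\sigma^2$ and using (12), we obtain

$$\frac1{\nu(K)}\le\frac1{\nu(\bar K)}+C\|K-\bar K\|^2\qquad(K\in U). \tag{14}$$

*Step 4: the limit is optimal.* Suppose a stabilizing $K'$ has $\nu(K')<\nu(\bar K)$. Write $\bar\Sigma=\Sigma_\infty(\bar K)$ and $\Sigma'=\Sigma_\infty(K')$, and put

$$S_s=(1-s)\bar\Sigma+s\Sigma',\qquad K(s)=\big((1-s)\bar K\bar\Sigma+sK'\Sigma'\big)S_s^{-1}.$$

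By a Schur complement, the condition $S\succeq(A-BK)S(A-BK)^\top+W$ is a linear matrix inequality in $(S,KS)$. It holds at $s=0$ and $s=1$, so it holds for all $s\in[0,1]$. Thus $\Sigma_\infty(K(s))\preceq S_s$, and

$$\nu(K(s))\le\nu(\bar K)-s\big(\nu(\bar K)-\nu(K')\big).$$

Since $\|K(s)-\bar K\|=O(s)$, this contradicts (14) for small $s$. Hence $\nu(\bar K)=\nu_*$.

Every subsequence of $K_j$ has a convergent subsequence, so (11) and (12) give (4). □

## C PROOFS FOR CONVERGENCE

Under Assumption 3.6, any fixed polynomial in $\Gamma$ and $\log q$ is at most $q^{1/4}$, provided $C_0$ is large. We use this without further comment. In particular,

$$H\le2n\log r=40n^2\log q,\qquad H+1\le q\le T/2 .$$

**Theorem 3.7** (Restated)**.** *Under Assumption 3.6, inequality (5) holds when $\|F\|\le q$ and $80\kappa\le V\le T-\delta$.*

*Proof.* Let $k=\lfloor\min(V/16,q)\rfloor$. Then $k\ge4\kappa$ and $k\ge\min(V,q)/32$. We first show that $\beta_k\le e^{-\sqrt r}$.

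Write $\rho=\rho(F)$. If $\rho>1$, take $t=1+\lceil\log(2Dr)/\log\rho\rceil$. Lemma A.1 gives $p_t\le\frac12$, and then

$$V\le t\sum_{j\ge0}p_t^{\,j}\le2t\le4+\frac{4\log r}{\log\rho}.$$

Since $V\ge8$, this gives $\log\rho\le8(\log r)/V$. So $\max(1,\rho)^k\le\sqrt r$ in all cases.

In a Schur form, $F$ is a diagonal matrix of norm $\rho$ plus a strictly triangular matrix of norm at most $2q$. Products with $n$ or more strictly triangular factors vanish. For $i<k$ we therefore have

$$\|F^i\|\le\max(1,\rho)^i(1+2iq)^{n-1}\le\sqrt r\,q^{3(n-1)} .$$

It follows that $\|\Sigma_k\|\le k\|W\|\,r\,q^{6(n-1)}\le rq^{6n}=r^{1.3}$. So each $x_i$ with $i\le k$ has covariance at most $r^{-0.7}I$. A union bound over times and coordinates gives

$$1-e^{-\beta_k}\le2nq\exp\big(-r^{0.7}/(8n)\big)\le\tfrac12e^{-\sqrt r},$$

and hence $\beta_k\le e^{-\sqrt r}$.

Now sum (3) over $t<T$. By Lemma B.3 and $k\le T$,

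$$\langle\nabla V,\xi\rangle\ge\frac k8\psi(V)-2T^2e^{-\sqrt r}.$$

We have $\psi(V)\ge\delta e^{-q}/(88q)$, $\ T^2/\delta\le e^{2\sqrt q}$ and $\sqrt r=q^{10n}$. Thus the error term is at most $\psi(V)/8$, and

$$\langle\nabla V,\xi\rangle\ge k\psi(V)/16\ge\gamma(V).$$

Finally, $\|\xi\|_F\le\kappa\|K-K_d\|_F$, which gives (5). □

**Lemma C.1.** *Under Assumption 3.6, for $8\le v_0\le T-\delta$,*

$$\int_{v_0}^{T-\delta}\frac{dv}{\gamma(v)}\le CH\Big(\frac1{v_0}+\frac1{\sqrt q}\Big),$$

*where $C$ does not depend on $C_0$.*

*Proof.* Let $j$ be an integer with $\lfloor v_0\rfloor\le j\le H$. On $[j,j+1]$ we have $\min(v,q)\ge j$. Using $j/H\ge e^{-H/j}$, we also have

$$\psi(v)\ge\max\big\{\operatorname{dist}(v,\mathbb Z)/2,\ e^{-5H/j}/88\big\}.$$

Therefore $\int_j^{j+1}dv/\psi\le CH/j$. These intervals contribute at most $\sum_{j\ge\lfloor v_0\rfloor}CH/j^2\le CH/v_0$.

For $v\ge\max(H,v_0)$, we have $\psi(v)\ge\min(v,T-v)/(CH)$. Since $q\le T/2$,

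$$\frac1{\gamma(v)}\le CH\Big(\frac1{v^2}+\frac1{qv}+\frac1{q(T-v)}\Big).$$

The integral of the right side is at most $CH\big(1/v_0+\log(T/\delta)/q\big)$, and $\log(T/\delta)\le\sqrt q$. □

**Theorem 3.8** (Restated)**.** *Under Assumption 3.6, if $V(K_0)\ge C_0n^2\kappa$, then (2) with the values (6) gives a stabilizing $K_N$ with $V(K_N)\ge T-2\delta$, with probability at least $1-\alpha$.*

*Proof.* Write

$$v_l=V(K_l),\qquad d_l=1+\|K_l-K_d\|_F,\qquad\mu=\delta/r^3,\qquad\omega=\mu\delta/(2T).$$

Both versions of (2) satisfy $\eta/T\le\eta_l\le\eta$.

*Step 1: accurate gradients.* By Lemma 3.3, Chebyshev's inequality and a union bound, the event

$$\|\hat g_l-\nabla V(K_l)\|_F\le\omega\quad\text{for all }l<N$$

fails with probability at most $NmD^2T^3r^2/(b\omega^2)\le\alpha$. We work on this event. Since $\eta D^2T^2r^2\le1$, smoothness gives

$$v_{l+1}-v_l\ge\eta_l\langle\nabla V(K_l),\hat g_l\rangle-\frac{\eta_l}2\|\hat g_l\|_F^2\ge\frac{\eta_l}2\big(\|\nabla V(K_l)\|_F^2-\omega^2\big). \tag{15}$$

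We record two facts that do not use the hypothesis on $v_0$.

(a) The decreases of $v_l$ over the whole run sum to at most $N\eta\omega^2/2\le\delta$.

(b) Each step has length at most $2\eta DT^{3/2}r$. Along it, $V$ varies by at most $2\eta D^2T^3r^2\le\delta/r^2$.

*Step 2: progress per step.* Call $l$ *active* if $d_l\le\sqrt q$ and $v_0\le v_l\le T-\delta$. For active $l$ we have $\|A-BK_l\|\le\Gamma+\Gamma^2+\Gamma\sqrt q\le q$, so Theorem 3.7 applies. Since $v_l\ge8n$, we have $e^{-4H/v_l}\ge1/r$ and $\psi(v_l)\ge\delta/r^2$. Therefore

$$\|\nabla V(K_l)\|_F\ge\frac{\gamma(v_l)}{\kappa d_l}\ge\mu\ge2\omega .$$

It follows that $\|\hat g_l\|_F\le\frac32\|\nabla V(K_l)\|_F$, and (15) gives

$$v_{l+1}-v_l\ge\tfrac38\eta_l\|\nabla V(K_l)\|_F^2\ge\tfrac14\|K_{l+1}-K_l\|_F\,\|\nabla V(K_l)\|_F. \tag{16}$$

*Step 3: the iterates stay bounded.* The function $\psi$ is 1-Lipschitz. So for active $l$, fact (b) gives $\gamma(v)\le4\gamma(v_l)$ on $[v_l,v_{l+1}]$. Together with (16),

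$$\log\frac{d_{l+1}}{d_l}\le\frac{\|K_{l+1}-K_l\|_F}{d_l}\le\frac{4\kappa(v_{l+1}-v_l)}{\gamma(v_l)}\le16\kappa\int_{v_l}^{v_{l+1}}\frac{dv}{\gamma(v)}.$$

Suppose $0,\dots,l$ are active and $v_{l+1}\le T-\delta$. Summing and using Lemma C.1, we get

$$\log\frac{d_{l+1}}{d_0}\le Cn^2\kappa\Big(\frac1{v_0}+\frac1{\sqrt q}\Big)\log q\le\frac14\log q$$

for large $C_0$. As $d_0\le1+2\Gamma\le q^{1/4}$, the index $l+1$ is active too. By induction, all indices are active until $v_l$ first exceeds $T-\delta$.

*Step 4: conclusion.* By (16), $N$ active steps would increase $V$ by at least $3N\eta\mu^2/(8T)>T$, which is impossible. Hence $v_l>T-\delta$ for some $l<N$. Fact (a) then gives $v_N\ge T-2\delta$.

In particular $p_{T-1}(K_N)\ge1-2\delta\ge\frac12$. If $\rho(A-BK_N)\ge1$, Lemma A.1 would give $p_{T-1}\le Dr/\sqrt{T-1}<\frac12$. So $K_N$ is stabilizing. □

**Corollary 3.9** (Restated)**.** *If $\sigma\le\Gamma^{-Cn^2\kappa}$ and $T\ge5D^2r^2$, then $q\ge\Gamma^{C_0}$ and $V(K_0)\ge C_0n^2\kappa$.*

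*Proof.* Let $k=\lceil2C_0n^2\kappa\rceil$. For large $C$ we have $q\ge\Gamma^{C_0}$, $\ k\le T$ and $\sigma\le\Gamma^{-5k}$. Both $\|A-BK_0\|$ and $\|W\|$ are at most $\Gamma^3$. Markov's inequality gives

$$1-p_k\le\sum_{i\le k}\mathbb E|x_i|^2\le\sigma^2nk^2\Gamma^{6k-3}\le\sigma^2\Gamma^{8k}\le\tfrac12 .$$

Hence $V(K_0)\ge k/2$. □

**Corollary 3.10** (Restated)**.** *If $\varepsilon\le1$ and $\varepsilon L_f\le(\sigma\delta\alpha/T)^C$, the run on the nonlinear plant returns a locally exponentially stabilizing gain with probability at least $1-2\alpha$.*

*Proof.* Divide states and actions by $\varepsilon$. This leaves $g$ unchanged. The process becomes (1), except that each transition mean is shifted by at most $\varepsilon L_f(|x_t|^2+|u_t|^2)$.

By the chain rule, the relative entropy of the whole linear run with respect to the nonlinear run is at most

$$\tfrac12r^2\varepsilon^2L_f^2\ \mathbb E_{\rm lin}\sum(|x_t|^2+|u_t|^2)^2 .$$

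The sum runs over at most $NbT$ transitions, each with $|x_t|\le D$. Since $\|g\|_F\le TDr\sum_{t<T}|e_t|$, Minkowski's inequality bounds the fourth moments of all $K_l$, and hence of all actions, by an absolute power of $T/(\sigma\delta\alpha)$.

For large $C$, Pinsker's inequality shows that the two runs are within total variation distance $\alpha$. By Theorem 3.8, $\rho(A-BK_N)<1$ with probability at least $1-2\alpha$. Local exponential stability follows because $f(x,-K_Nx)=(A-BK_N)x+O(|x|^2)$. □

## D EXAMPLE ON THE LIFETIME THRESHOLD

**Theorem 3.11** (Restated)**.** *For the two-dimensional plant of Section 3.4, $\kappa=\Theta(1/\varepsilon)$, and statements 1–3 hold when $2^{-c/\varepsilon}\le\sigma\le2^{-8}$ and $T\ge\log_2r$. Consequently an initial lifetime of $c'\kappa$ does not suffice in Theorem 3.8.*

*Proof.* For $K=(k_1,k_2)$, direct computation gives

$$F=\begin{pmatrix}2&\varepsilon\\-k_1&-k_2\end{pmatrix},\qquad K_d=(4/\varepsilon,\ 2),\qquad X=\begin{pmatrix}2&0\\-2/\varepsilon&1\end{pmatrix}.$$

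Thus $\kappa=\Theta(1/\varepsilon)$. Since $F_d^2=0$, we have $\Sigma_t(K_d)\preceq C\varepsilon^{-2}I$ for all $t$. A union bound gives statement 3.

Let $\ell=\lfloor\log_2r\rfloor\ge8$. At $K=0$ we have $\operatorname{tr}\Sigma_i\le4^i$, so Markov's inequality gives $1-p_i\le\frac43\,4^{i-\ell}$. Summing over $i<\ell$ gives $V(0)\ge\ell-1$, which proves statement 1.

*Step 1: a separating curve.* Put $t=\ell-6\ge2$ and $d=2+k_2$. Let $\Lambda$ be a large absolute constant, fixed in Step 3. Choose $c\le1/(4\Lambda)$, so that $\varepsilon\Lambda\le1/(4t)$. Define

$$\mathcal S=\{K:\ k_1=\Lambda\max(d,1/t)\}.$$

The eigenvalues of $F$ are $\lambda_i=2-y_i$, where $y_1,y_2$ solve

$$y^2-dy+\varepsilon k_1=0 .$$

A stabilizing gain has $\varepsilon k_1=y_1y_2>1$ and $d=y_1+y_2<6$. Hence $k_1>1/\varepsilon\ge8\Lambda$, and the gain lies strictly above $\mathcal S$. The zero gain lies strictly below $\mathcal S$.

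*Step 2: growth on the curve.* Let $\phi_i=\sum_{j=0}^i\lambda_1^j\lambda_2^{i-j}$. By Cayley–Hamilton, $(F^{i+1})_{21}=-k_1\phi_i$. We claim that on $\mathcal S$,

$$\rho(F)\ge2-1/t,\qquad k_1\max(|\phi_t|,|\phi_{t-1}|)\ge\Lambda2^t/4. \tag{17}$$

First suppose $d\ge1/t$, so that $k_1=\Lambda d$. Since $d\ge4\varepsilon\Lambda$, the roots are real, with $0<y_1\le y_2<d$ and $y_1\le2\varepsilon\Lambda\le1/(2t)$. Hence $\lambda_1^t\ge\frac34\,2^t$.

- If $d\ge1$, then $\phi_t-\lambda_2\phi_{t-1}=\lambda_1^t$ and $1+|\lambda_2|\le3d$. So the maximum in (17) is at least $\lambda_1^t/(3d)$.
- If $d<1$, then $\lambda_2/\lambda_1\ge1-d/2$. So $\phi_t\ge\lambda_1^t\sum_{j=0}^t(1-d/2)^j\ge\lambda_1^t/(3d)$, using $dt\ge1$.

Now suppose $d<1/t$, so that $k_1=\Lambda/t$ and $0<y_1y_2\le1/(4t^2)$.

- If the roots are real, they have the same sign and both are less than $1/t$. So each term of $\phi_t$ is at least $2^t/2$.
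- If they are complex, then $|y_i|\le1/(2t)$. Each term of $\phi_t/2^t$ is then within $e^{1/4}-1<\frac12$ of $1$.

In both subcases $\phi_t\ge t2^t/2$. In all four cases some eigenvalue has modulus at least $2-1/t$. This proves (17).

*Step 3: the return is lower on the curve.* Since $r<2^{t+7}$, Lemma A.1 and (17) show that on $\mathcal S$, for every $i\ge0$,

$$p_{t+2+i}\le\min\{2^9/\Lambda,\ 2^8(2/3)^i\}.$$

Fix $\Lambda$ so that these bounds sum to at most $1$. Then on $\mathcal S$,

$$V\le t+3=\ell-3<V(0)-1 .$$

The component in statement 2 therefore does not meet $\mathcal S$, so it contains no stabilizing gain.

Lemma A.1 also gives $V\le2+Tr/\|F\|$, so this component is compact. A maximizer of $V$ on it has value at least $V(0)$. It is therefore an interior point of the component and a local maximizer of $V$. This proves statement 2.

*Step 4: the algorithm is trapped.* Take $\sigma=2^{-c/\varepsilon}$, $T=\lceil5r^2\rceil$, $\delta=1/4$ and $K_0=0$. Then $\Gamma=O(1/\varepsilon)$ and $q=2^{c/(40\varepsilon)}$, so Assumption 3.6 holds for small $\varepsilon$. Statement 1 gives $V(0)\ge c'\kappa$.

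Facts (a) and (b) in the proof of Theorem 3.8 hold with probability at least $1-\alpha$. They show that $V\ge V(0)-2\delta$ along the polygonal path through $K_0,\dots,K_N$. The path therefore stays in the component of statement 2, and no iterate is stabilizing. □
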